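# Annealing to the Social Optimum of Non-convex Aggregative Games at a Rate Independent of the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a distributed annealing algorithm that converges to the global social optimum of non-convex cooperative aggregative games, using noisy gradients over random graphs. Its cooling constant and convergence rate do not depend on the number $n$ of agents, and any fixed accuracy per agent is reached in polynomially many iterations. A large population can be cooled with any constant above the critical depth of a single agent. In contrast, we exhibit games in which classical annealing needs time exponential in $n$ under every deterministic temperature schedule. The main tool is a logarithmic Sobolev inequality, with the sharp low-temperature exponent, for heterogeneous agents conditioned on their aggregate.

**Index Terms:** cooperative aggregative game, social optimum, distributed annealing, critical depth, logarithmic Sobolev inequality.

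## I. Introduction

In an aggregative game, the cost of each agent depends on its own decision and on the average of all decisions. Distributed algorithms are available for Nash equilibria [2], for the social optimum of strongly convex games [3], and for stationary points of non-convex social costs [4]. When the social cost is a convex function of an aggregate and agents solve their own subproblems globally, the optimum can be approximated within $O(1/n)$ [5].

Wang, Geng, Chen and Zhao [1] proposed to find the exact social optimum of non-convex games by annealing, following [6], [7]. Two obstacles remain. First, the recursion in [1] follows each agent's own marginal cost, so its limit need not be socially optimal (Example 1).

The second obstacle survives a correction of the drift. The classical theory cools at temperature $c/\log t$, with $c$ above the critical depth of the objective [8], [9]. Moving the aggregate across a barrier means moving the whole population, so this depth can be proportional to $n$. The running time is then exponential in $n$. Annealing can scale well on block-separable objectives [10], but an aggregative cost couples all the blocks.

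Our remedy is to give the aggregate its own, much higher, temperature and a slower clock. This idea comes from molecular dynamics [11] and was analyzed at fixed temperatures in [12], [13]. A two-scale method aimed at the same exponential slowdown in mean-field sampling appears in [14]. To use the idea for optimization, we need to know how fast the agents equilibrate at a fixed aggregate. For scalar spins, logarithmic Sobolev inequalities uniform in $n$ are known at fixed temperature [16]–[18]. Annealing also requires their behavior as the temperature vanishes.

Our contributions are the following.

(a) We design a recursion in which each agent stores three vectors and transmits two. For the social cost $G$, Theorem 3 gives
$$\mathbb E\min\Big\{1,\frac{G(x^k)-\min G}{n}\Big\}\le C\,\frac{\log\log k}{\log k}$$
after a polynomial burn-in. Neither $C$ nor the cooling constant depends on $n$ or on the network.

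(b) We show that at a fixed aggregate, a large heterogeneous population has the low-temperature logarithmic Sobolev exponent of one agent (Theorem 2).

(c) We prove that no deterministic temperature schedule, monotone or not, gives classical annealing such a guarantee (Theorem 4).

These results concern recursions of annealing type. We do not claim that a logarithmic rate is optimal among all algorithms, such as those that tabulate costs on a grid.

Section II formulates the problem and Section III presents the algorithm. Section IV proves convergence, Section V treats classical annealing, and Section VI concludes. Standard tools are collected in the Appendix.

## II. Preliminaries

### A. Preliminaries

For $x\in(\mathbb R^d)^n$, write $\bar x=\frac1n\sum_i x_i$, $\Pi x=(x_i-\bar x)_i$ and $\Pi^\perp=I-\Pi$. The Euclidean norm is $|\cdot|$, and $\|x\|^2=|x|^2/n$.

We identify measures with their densities and write $H$ for relative entropy. Put $\mathcal E_\mu(f)=\int|\nabla f|^2d\mu$. Let $\mathrm{LS}(\mu)$ be the least $K$ such that $\mathrm{Ent}_\mu(f^2)\le K\mathcal E_\mu(f)$ for all $f$. Equivalently, $H(p|\mu)\le\frac K4\int|\nabla\log(p/\mu)|^2dp$ for all $p$.

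**Definition 1.** The *critical depth* of a continuous coercive function $u$ is
$$\mathcal D(u)=\sup_{a,b}\Big\{\inf_\Gamma\max_\Gamma u-u(a)-u(b)\Big\}+\min u,$$
where $\Gamma$ ranges over paths from $a$ to $b$.

At iteration $k$ the agents communicate over a simple undirected graph with neighbor sets $N_i^k$ and Laplacian $\mathcal L^k$. Let $\mathcal H^k$ be the history before that iteration. The graph assumption is that of [1].

**Assumption 1.** The $\mathcal L^k$ are identically distributed, $\mathcal L^k$ is independent of $\mathcal H^k$, and $\lambda:=\lambda_2(\mathbb E\mathcal L^k)/n>0$.

Since $0\preceq\mathcal L^k\preceq nI$, we have $\lambda\le1$ and
$$\mathbb E\|(I-\mathcal L^k/n)\Pi v\|^2\le(1-\lambda)\|\Pi v\|^2. \tag{1}$$

### B. Problem Formulation

There are $n\ge2$ agents. Agent $i$ chooses $x_i\in\mathbb R^d$ and has the private cost $g_i(x_i,\bar x)$. A *social optimum* is a global minimizer of $G(x)=\sum_i g_i(x_i,\bar x)$. The gap per agent is $V=(G-\min G)/n$.

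**Assumption 2.** There are $m,L,B>0$ such that $g_i=q_i+r_i$ with $q_i,r_i\in C^2$ and:

- (a) the Hessians of $g_i$ and $q_i$ have norm at most $L$;
- (b) $q_i(x,y)-\frac m2|x|^2$ is convex in $(x,y)$;
- (c) $|r_i|$, $|\nabla r_i|$ and $|\nabla q_i(0,0)|$ are at most $B$.

No smallness is required of $r_i$. The costs may all differ and may be non-convex in both arguments.

**Definition 2.** Let $W(y)=\min\{G(x)/n:\bar x=y\}$. The *individual depth* and the *aggregate depth* are
$$D_{\rm ind}=\sup_{i,y,p}\mathcal D\big(g_i(\cdot,y)+\langle p,\cdot\rangle\big),\qquad D_{\rm agg}=\mathcal D(W).$$

Both are depths of functions on $\mathbb R^d$. The first is what a single agent faces at a fixed aggregate and a fixed price.

The positive constants $C,c_0$ may change from line to line. They depend only on $d,m,L,B$ and on the parameters $c,\theta,\eta$ of Section III. In this section, Section IV-B and the Appendix, they depend only on $d,m,L,B$.

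Call $u=q+r$ on $\mathbb R^d$ *regular* if $q$ is $m$-strongly convex with $2L$-Lipschitz gradient, $|r|\le B$, and $r$ is $C$-Lipschitz.

**Lemma 1.**

- (a) $\nabla G$ is $2L$-Lipschitz, $\|\nabla G\|^2\le4LV$, $V\le C(1+\|\nabla G\|^2)$, and $c_0(1+\|x\|^2)\le1+V(x)\le C(1+\|x\|^2)$.
- (b) The functions $g_i(\cdot,y)+\langle p,\cdot\rangle$ and $W$ are regular, and $D_{\rm ind},D_{\rm agg}\le4B$.
- (c) $\mathcal D(G)\ge nD_{\rm agg}$.

*Proof.* The map $x\mapsto(x_i,\bar x)_i$ has norm $\sqrt2$. The function $Q=\sum_iq_i(x_i,\bar x)$ is $m$-strongly convex, $|G-Q|\le nB$, and $\|\nabla G-\nabla Q\|,\|\nabla Q(0)\|\le2B$. These facts give (a).

Regularity of the individual functions is immediate. Define $W_q$ as $W$, with $Q$ in place of $G$. It is $m$-strongly convex, and both $W_q-L|y|^2$ and $W-L|y|^2$ are concave, being minima of concave functions. Hence $\nabla W_q$ is $2L$-Lipschitz. Also $W-W_q$ is semiconcave and bounded by $B$, so it is $C$-Lipschitz. Straight paths show that $\mathcal D(u)\le4B$ for regular $u$. This proves (b).

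For (c), take $a,b$ attaining $W(y),W(y')$. Every path from $a$ to $b$ projects to a path from $y$ to $y'$, and $G(x)\ge nW(\bar x)$. ∎

**Example 1.** Let $d=1$ and $g_i(x,y)=x^2+y$. This game satisfies the assumptions of [1], with common function $x^2$. The recursion of [1] descends along $\nabla_1g_i+\frac1n\nabla_2g_i=2x_i+1/n$. It converges in mean square to the Nash equilibrium $x_i=-1/(2n)$, whereas the social optimum is $x_i=-1/2$.

## III. Algorithm Design

Fix $c>0$, $\theta\ge1$, $\eta\in(0,1)$ and $\sigma\in[0,1-\eta]$. Set
$$\alpha^k=(k+1)^{-4/5},\qquad t_k=3+\sum_{j<k}\alpha^j,\qquad\epsilon_t=\frac c{\log t},\qquad\kappa_t=t^{-\sigma}.$$
Write $\epsilon^k,\kappa^k$ for the values at $t_k$. Note that $\alpha^k$ is of order $t_k^{-4}$.

**Algorithm 1 (two-temperature distributed annealing).** Start from $s_i^0=x_i^0$ and $w_i^0=0$, with $|x_i^0|\le B$. At iteration $k$, agent $i$ observes $(p_i^k,\tilde p_i^k)=\nabla g_i(x_i^k,s_i^k)+\varsigma_i^k$ and sets
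$$\begin{aligned}
s_i^{k+1}&=s_i^k-\frac1n\sum_{j\in N_i^k}(s_i^k-s_j^k)-\kappa^k\alpha^k(p_i^k+\tilde p_i^k)+\sqrt{2n\theta\kappa^k\epsilon^k\alpha^k}\,\iota_i^k,\\
w_i^{k+1}&=w_i^k-\frac1n\sum_{j\in N_i^k}(w_i^k-w_j^k)-\alpha^kp_i^k+\sqrt{2\epsilon^k\alpha^k}\,\iota_i^k,\\
x_i^{k+1}&=x_i^k+(s_i^{k+1}-s_i^k)+\frac1n\sum_{j\in N_i^k}(w_i^k-w_j^k).
\end{aligned}$$

The noises satisfy two conditions.

- (a) $\mathbb E[\varsigma_i^k|\mathcal H^k]=0$ and $\mathbb E[|\varsigma_i^k|^2|\mathcal H^k]\le B^2$.
- (b) The $\iota_i^k$ are independent $N(0,I_d)$ vectors, jointly independent of $(\mathcal H^k,\mathcal L^k,\varsigma^k)$.

**Remark 1.** The variable $w_i$ accumulates the moves that agent $i$ would make if it annealed its own cost. These moves are carried out only as exchanges with neighbors, which preserve the aggregate, as in resource allocation methods [21]. The aggregate moves only through the $s_i$, and $\bar s^k=\bar x^k$ for all $k$.

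Put $\hat x^k=x^k-\Pi s^k+\Pi w^k$. Since $\nabla G=(\nabla_1g_i)_i+\Pi^\perp(\nabla_2g_i)_i$, substitution gives
$$\hat x^{k+1}=\hat x^k-\alpha^kM_{t_k}\big(\nabla G(\hat x^k)+b^k+\zeta^k\big)+\sqrt{\alpha^k}\,\Sigma_{t_k}\iota^k, \tag{2}$$
$$M_t=\Pi+\kappa_t\Pi^\perp,\qquad\Sigma_t=\sqrt{2\epsilon_t}\,\big(\Pi+\sqrt{n\theta\kappa_t}\,\Pi^\perp\big).$$
Here $\|b^k\|\le C(\|\Pi s^k\|+\|\Pi w^k\|)$, and $\zeta^k$ is a martingale difference with $\mathbb E\|\zeta^k\|^2\le C$. Also $\mathbb E\|\Sigma_t\iota^k\|^2\le C$.

Thus (2) is a perturbed Euler scheme for
$$dX_t=-M_t\nabla G(X_t)\,dt+\Sigma_t\,d\mathcal B_t, \tag{3}$$
where $\mathcal B$ is a Brownian motion. In (3) the deviations $\Pi X$ have temperature $\epsilon_t$. The aggregate has temperature $n\theta\epsilon_t$ and is slowed by the factor $\kappa_t$.

## IV. Main Results

We first bound the tracking error, then study equilibration at a fixed aggregate, and finally prove convergence. Assumptions 1 and 2 are in force throughout.

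### A. Tracking of the aggregate

Let $v^k=\mathbb EV(\hat x^k)$ and $r^k=\mathbb E(\|\Pi s^k\|^2+\|\Pi w^k\|^2)$.

**Theorem 1.** For $k\ge(n/\lambda)^C$, we have $v^k\le Cnt_k$ and $r^k\le Cn\alpha^k/\lambda$.

*Proof.* We drop the index $k$ on right-hand sides. Smoothness, (2) and Lemma 1(a) give the first inequality below. For any $\rho\in(0,1]$, (1) and Young's inequality give the second:
$$\begin{aligned}v^{k+1}&\le(1-c_0\alpha\kappa+C\alpha^2)v+C\alpha(1+r),\\ r^{k+1}&\le(1+\rho)(1-\lambda)r+C\alpha^2\rho^{-1}(1+v+r)+Cn\alpha.\end{aligned}$$
Taking $\rho=\alpha$ shows that $v^k+r^k\le Cne^{Ct_k}$ for all $k$.

Once $t_k\ge C/\lambda$, the ratio $\alpha/(\lambda\kappa)$ is small. Taking $\rho=\lambda/2$ and adding the inequalities then gives
$$v^{k+1}+r^{k+1}\le(1-c_0\alpha\kappa)(v+r)+Cn\alpha.$$
Since $\kappa$ is nonincreasing and $\sigma\le1-\eta$, it follows that
$$v^k+r^k\le Cn/\kappa^k+Cn\exp(C/\lambda-c_0t_k^\eta).$$
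For $t_k\ge(C/\lambda)^{1/\eta}$ this is at most $Cnt_k$, and also $\alpha^kt_k\le\lambda$. Hence $r^{k+1}\le(1-\lambda/2)r^k+Cn\alpha^k$. Iterating from $\lfloor k/2\rfloor$ finishes the proof. ∎

### B. Equilibration at a fixed aggregate

Let $Z=\{z:\sum_iz_i=0\}$ and $U(z,y)=\sum_ig_i(z_i+y,y)$. For an inverse temperature $\beta$, let $\mu_y\propto e^{-\beta U(\cdot,y)}$ be the Gibbs measure on $Z$. Define
$$F(y)=-\frac1{\beta n}\log\int_Ze^{-\beta U(z,y)}dz,\qquad \mathsf e(z,y)=\frac1n\nabla_yU(z,y)-\nabla F(y).$$
The force fluctuation $\mathsf e$ has mean zero under $\mu_y$. Put $\gamma=1/(2d+6)$.

**Theorem 2.** There is $C_*=C_*(d,m,L,B)$ such that, for all $n\ge2$, $\beta\ge1$ and $y$:

- (a) $\int\exp(c_0n|\mathsf e|^2/\beta)\,d\mu_y\le2$;
- (b) $\mathrm{LS}(\mu_y)\le\exp\big(\beta(D_{\rm ind}+C_*\delta)\big)$, where $\delta=\min\{n,\beta\}^{-\gamma}$.

The proof compares $Z$ with a slab around it, as in [18], and tightens a defective inequality, as in [19]. It also uses balanced random orders, which originate in work on the knapsack walk [20]. Such orders keep our paths inside a slab of width $O(\delta)$, where the comparison costs only $e^{C\beta\delta}$.

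*Proof.* Write $\mu=\mu_y$, $u_i=g_i(\cdot+y,y)$ and $U(x)=\sum_iu_i(x_i)$ for $x\in\mathbb R^{nd}$. Since $\beta\delta\ge\beta^{7/8}$, factors $C\beta^C$ can be absorbed in $e^{C\beta\delta}$.

**Step 1: comparison with independent agents.** A *tilt* adds the same linear function to every $u_i$. It does not change $U$ on $Z$. For any tilt, let $\nu_i\propto e^{-\beta u_i}$ and $\nu=\bigotimes_i\nu_i$, and let $\xi_i$ minimize the tilted convex part of $u_i$. Gaussian comparison gives
$$\int e^{c_0\beta|x-\xi_i|^2}d\nu_i\le e^{C\beta}. \tag{4}$$
Consequently $x_i-\xi_i$ has sub-Gaussian norm and $L^{4\beta}$ norm at most $C$. So do the centered variables $x_i-\mathbb Ex_i$ and $\nabla u_i(x_i)$.

Set
$$S(x)=n^{-1/2}\sum_ix_i,\qquad P(x)=n^{-1/2}\sum_i\nabla u_i(x_i),\qquad z=\Pi x.$$
The map $x\mapsto(z,S)$ is an isometry, and
$$|U(x)-U(z)-\langle P(z),S\rangle|\le\tfrac L2|S|^2,\qquad|P(x)-P(z)|\le L|S|.$$
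If $\varrho$ is the density of $S$ at $0$ under $\nu$, then
$$\nu(x)=\varrho\,\mu(z)\,e^{-\beta(U(x)-U(z))}. \tag{5}$$
Integrating over $S$, the law $\tilde\nu$ of $z$ satisfies
$$\tilde\nu(z)\ge\varrho\,\Big(\frac{2\pi}{\beta L}\Big)^{d/2}e^{\beta|P(z)|^2/(2L)}\mu(z). \tag{6}$$
In particular, $\varrho\le(\beta L/2\pi)^{d/2}$ for every tilt.

Now take the *centering tilt*, for which $\mathbb ES=0$. It is obtained by minimizing the coercive log-partition function of $\nu$ over tilts. Define the slabs
$$\mathcal S_b=\{x:|S|\le b\delta,\ |P(x)|\le b\}.$$

Take a smooth $\phi$ with $1_{\{|s|\le1\}}\le\phi\le1_{\{|s|\le2\}}$, and a centered Gaussian $S'$ with the covariance of $S$. For $b\ge1$, Lindeberg's replacement argument gives
$$\mathbb E\phi\big(S/(b\delta)\big)\ge\mathbb P(|S'|\le\delta)-C(b\delta)^{-3}n^{-1/2}\ge(c_0-Cb^{-3})\delta^d,$$
because $n^{-1/2}\le\delta^{d+3}$. Translating each $x_i$ by $w/\sqrt n$ gives $\mathbb Ee^{\beta\langle w,P\rangle}\le e^{\beta L|w|^2/2}$. Hence $\nu(|P|>b)\le2de^{-c_0\beta b^2}$.

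It follows that $\nu(\mathcal S_b)\ge c_0\delta^d$ for a large constant $b$. On $\mathcal S_b$ we have $|U(x)-U(z)|\le Cb^2\delta$, so (5) yields $\varrho\ge e^{-C\beta\delta}$. Therefore, for every fixed $b$,
$$e^{-C_b\beta\delta}\mu(z)\le\nu(x)\le e^{C_b\beta\delta}\mu(z)\quad\text{on }\mathcal S_b, \tag{7}$$
and (6) becomes
$$e^{\beta|P(z)|^2/(2L)}\mu(z)\le e^{C\beta\delta}\tilde\nu(z). \tag{8}$$

To prove (a), write $\nabla_yU=\sum_i\psi_i(z_i)$ with $\psi_i$ $2L$-Lipschitz. Put $\Psi(x)=n^{-1/2}\sum_i(\psi_i(x_i)-\int\psi_id\nu_i)$. Under $\nu$, both $\Psi(x)$ and $S$ have sub-Gaussian norm at most $C$, and $|\Psi(z)-\Psi(x)|\le2L|S|$. By (8), $\int e^{c_0|\Psi|^2}d\mu\le e^{C\beta}$. Jensen's inequality gives $\int e^{c_0|\Psi|^2/\beta}d\mu\le C$. Since $\sqrt n\,\mathsf e=\Psi-\int\Psi d\mu$, (a) follows.

For $n\le1+2L/m$, part (b) follows from (F1) and (F2) of the Appendix. Assume from now on that $n>1+2L/m\ge3$.

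**Step 2: a defective inequality.** Let $Z_i\subset Z$ be the subspace of moves that add some $\omega\in\mathbb R^d$ to $z_i$ and $-\omega/(n-1)$ to every other coordinate. Along a translate of $Z_i$, the potential is $u_i$ plus a function with Hessian norm at most $L/(n-1)$. By Lemma 5, these conditional laws of $\mu$, and all the $\nu_i$, have logarithmic Sobolev constant at most
$$K=e^{\beta(D_{\rm ind}+C\delta)}.$$

The orthogonal projections onto the $Z_i$ sum to $\frac n{n-1}I_Z$. The complementary projections $Q_i$ therefore sum to $\frac{n(n-2)}{n-1}I_Z$. Let $z$ have law $f^2\mu$, with $f$ smooth and compactly supported. By (F5), its differential entropy satisfies
$$\frac{n-1}n\sum_i\mathsf h(z\,|\,Q_iz)\le\mathsf h(z).$$

Put $\ell=-\log\mu$ and $\ell_i(z)=\log\int_{Z_i}e^{-\beta(U(z+v)-U(z))}dv$. Then $\mathrm{Ent}_\mu(f^2)=\mathbb E\ell-\mathsf h(z)$. The conditional relative entropy along $Z_i$ equals $\mathbb E\ell_i-\mathsf h(z|Q_iz)$. Summing the conditional logarithmic Sobolev inequalities gives
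$$\mathrm{Ent}_\mu(f^2)\le K\mathcal E_\mu(f)+\mathbb E\Big[\ell-\frac{n-1}n\sum_i\ell_i\Big]. \tag{9}$$

The bracket does not depend on the tilt. To bound it at a given $z$, tilt so that the vectors $a_i=\nabla u_i(z_i)$ sum to zero. Then $\sum_i|a_i|^2=|\nabla_ZU(z)|^2$ and $|z_i-\xi_i|\le C(1+|a_i|)$. With $k_i=-\log\nu_i(z_i)$, we have
$$k_i\le C\beta(1+|a_i|^2),\qquad\ell=\sum_ik_i+\log\varrho\le\sum_ik_i+C\beta.$$
A move $\omega$ raises the total potential of the other agents by at most $(\langle a_i,\omega\rangle+\frac L2|\omega|^2)/(n-1)$. Lebesgue measure on $Z_i$ dominates $d\omega$. So Jensen's inequality under $\nu_i$ and (4) give
$$\ell_i\ge k_i-\frac{C\beta}n(1+|a_i|^2).$$
The bracket in (9) is thus at most $C\beta(1+|\nabla_ZU|^2/n)$.

Integration by parts and Young's inequality give
$$\beta\int f^2|\nabla_ZU|^2d\mu\le\frac4\beta\mathcal E_\mu(f)+2ndL.$$
By homogeneity and approximation, for all $f$,
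$$\mathrm{Ent}_\mu(f^2)\le(K+C)\mathcal E_\mu(f)+D\int f^2d\mu,\qquad D=C\beta. \tag{10}$$

**Step 3: paths inside a thin slab.** Return to the centering tilt. Let
$$\mathcal G=\Big\{z\in Z:|P(z)|\le b,\ \sum_i|z_i-\mathbb Ex_i|^4\le b^4n\Big\}.$$
By (4) and Minkowski's inequality, $\frac1n\sum_i|x_i-\mathbb Ex_i|^4$ has $L^\beta(\nu)$ norm at most $C$. Moreover $z-\mathbb Ex=\Pi(x-\mathbb Ex)$, and $\Pi$ has norm at most $2$ on $\ell^4$. So (8) gives
$$\mu(\mathcal G^c)\le e^{C\beta}\big(e^{-\beta b^2/(2L)}+(C/b^4)^\beta\big)\le e^{-D-5}$$
for a large constant $b$, which we fix. Put $\mathcal T=\{x:\Pi x\in\mathcal G,\ |S|\le\delta\}$.

Given $x,x'\in\mathcal T$, draw independent uniform times $\tau_i\in[0,1]$. Let $Y(t)$ have coordinate $x_i'$ if $\tau_i\le t$ and $x_i$ otherwise. With $\Phi=(S,P)$,
$$\Phi(Y(t))=(1-t)\Phi(x)+t\Phi(x')+\Xi(t),\qquad\Xi(t)=\sum_i(1_{\{\tau_i\le t\}}-t)\Delta_i,$$
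where $\Delta_i=n^{-1/2}\big(x_i'-x_i,\nabla u_i(x_i')-\nabla u_i(x_i)\big)$. The definition of $\mathcal G$ gives $\sum_i|\Delta_i|^2\le C$ and $\sum_i|\Delta_i|^4\le C/n$.

Let $J=\lceil2\delta^{-4}\rceil$. Then $2\le J\le3\min\{n,\beta\}^{1/2}$, so $J!\le e^{C\beta\delta}$. Since $\Xi(t)/(1-t)$ is a martingale, Doob's inequality gives
$$\mathbb E\sup_{t\le1/J}|\Xi(t)|^4\le C\big(J^{-2}+(Jn)^{-1}\big)\le CJ^{-2}.$$

Divide $[0,1]$ into $J$ equal intervals. The increment paths of $\Xi$ on these intervals are exchangeable. With probability at least $1/2$, all of them are bounded by $CJ^{-1/4}\le C\delta$. Their total increments sum to zero, so on this event (F6) provides an order of the intervals whose concatenated path is bounded by $C\delta$. By exchangeability, the original order has this property with probability at least $1/(2J!)$. Thus, for a constant $b_1$,
$$\mathbb P\big(Y(t)\in\mathcal S_{b_1}\text{ for all }t\big)\ge e^{-C\beta\delta}\qquad(x,x'\in\mathcal T). \tag{11}$$

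**Step 4: a weak Poincaré inequality.** Let $f:Z\to[0,1]$ be Lipschitz, and extend it by $f(x)=f(\Pi x)$. Now draw $x,x'$ independently from $\nu$. List the agents in the order of the $\tau_i$. Cut the list into at most $N=\lceil\beta^2\rceil$ consecutive blocks $I_j$ of size at most $\lceil n/N\rceil$. Let $Y_j$ be the configuration after $j$ blocks have switched. By (7), (11) and Cauchy–Schwarz,
$$\mathrm{Var}_\mu f\le e^{-D-5}+e^{C\beta\delta}\,\mathbb E\sum_j\big(f(Y_j)-f(Y_{j-1})\big)^21_{\{Y_{j-1}\in\mathcal S_{b_1}\}}. \tag{12}$$

Condition on the $\tau_i$ and let $I=I_j$. Then $Y_{j-1}$ has law $\nu$, and $Y_j$ arises by resampling block $I$ from $\nu_I=\bigotimes_{i\in I}\nu_i$. Let $\Phi_I$ be the centered contribution of this block to $\Phi$. Either $|I|=1$ or $|I|\le2n/N$, so (4) gives
$$\|\Phi_I\|_{L^{2\beta}}\le C\max\{n^{-1/2},(\beta/N)^{1/2}\}\le C\delta.$$
Hence $A=\{|\Phi_I|\le b'\delta\}$ satisfies $\nu_I(A^c)\le(C/b')^{2\beta}$.

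Fix the coordinates outside $I$. Apply the Poincaré inequality of $\nu_I$ to $f\cdot(1-\mathrm{dist}(\cdot,A)/\delta)_+$. Writing $A^\delta$ for the $\delta$-neighborhood of $A$, we get
$$\iint_{A\times A}(f(x_I)-f(x_I'))^2d\nu_Id\nu_I\le2K\int_{A^\delta}|\nabla_If|^2d\nu_I+2K\delta^{-2}\nu_I(A^c).$$
If some point of $A$ completes the outside coordinates to a point of $\mathcal S_{b_1}$, then every point of $A^\delta$ completes them to a point of $\mathcal S_{b_2}$, where $b_2=b_1+2b'+1+L$. So the conditional expectation of the $j$th summand in (12) is at most
$$2K\int_{\mathcal S_{b_2}}|\nabla_{I_j}f|^2d\nu+4K\delta^{-2}(C/b')^{2\beta}.$$

Since $K\le e^{C\beta}$, a large constant $b'$ makes the total contribution of the last terms to (12) at most $e^{-D-5}$. Summing the gradient terms and using (7), we obtain
$$\mathrm{Var}_\mu f\le Ke^{C\beta\delta}\mathcal E_\mu(f)+e^{-D-4}.$$
Together with (10), Lemma 4 gives (b). ∎

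**Remark 2.** The exponent $D_{\rm ind}$ cannot be lowered in general. Take $g_1=u(x)$ and $g_i=|x|^2/2$ for $i>1$. As $n\to\infty$, the law of $z_1+y$ under $\mu_y$ tends to the Gibbs measure of $u-\langle y,\cdot\rangle$. The low-temperature logarithmic Sobolev exponent of this measure is its critical depth [8], [9], and $y$ is arbitrary.

### C. Weak convergence

We require the parameters to satisfy
$$\frac{D_{\rm ind}+C_*n^{-\gamma}}c+\frac{D_{\rm agg}}{\theta c}+\eta\ \le\ \sigma\ \le\ 1-\frac{D_{\rm agg}}{\theta c}-\eta. \tag{13}$$

**Remark 3.** Suitable $\sigma,\eta$ exist exactly when
$$c>D_{\rm ind}+C_*n^{-\gamma}+2D_{\rm agg}/\theta.$$
So every $c>D_{\rm ind}$ is admissible once $\theta$ and $n$ are large. The single choice $\theta=1$, $\sigma=\frac12$, $\eta=\frac14$, $c=4(8B+C_*)$ works for every $n$ and every game satisfying Assumption 2. By Lemma 1(c), the classical condition $c>\mathcal D(G)$ requires $c>nD_{\rm agg}$.

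Write $\epsilon=1/\beta$, $W^*=\min W$, and let $\pi\propto e^{-\beta F/\theta}$ on $\mathbb R^d$. Following [13], [15], we measure a law $p(z,y)$ by two entropies:
$$h_1=\frac1n\,\mathbb EH\big(p(\cdot|y)\,|\,\mu_y\big),\qquad h_2=H\big(p(y)\,|\,\pi\big).$$
Let $\bar{\mathsf e}(y)=\mathbb E[\mathsf e\,|\,y]$, where expectations are under $p$.

**Lemma 2.** For $\beta\ge2\theta$:

- (a) $|F-W|\le C\epsilon\log\beta$ and $\mathrm{LS}(\pi)\le\beta^Ce^{\beta D_{\rm agg}/\theta}$;
- (b) $\mathbb E(U/n-W)\le C\epsilon(h_1+\log\beta)$ and $\mathbb E(W-W^*)\le C\epsilon(h_2+\log\beta)$;
- (c) $\mathbb E|\bar{\mathsf e}|^2\le C\beta h_1$, $\ \mathrm{div}_y\,\mathsf e\le C\beta^2$, and $\mathbb E|\nabla F|^2\le C(1+h_2)$.

*Proof.* For each $y$ there are $z',z''\in Z$ with
$$\tfrac m2|z-z'|^2-2nB\le U-nW\le\tfrac L2|z-z''|^2.$$
Hence $|\log\int_Ze^{-b(U-nW)}dz|\le Cn\log\beta$ for $b\in\{\beta/2,\beta\}$. This bounds $F-W$. Lemma 5 for $W$ and (F2) then bound $\mathrm{LS}(\pi)$.

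The same estimate and the regularity of $W$ give
$$\int e^{\beta(U-nW)/2}d\mu_y\le\beta^{Cn},\qquad\int e^{\beta(W-W^*)/(2\theta)}d\pi\le\beta^C.$$
Part (b) follows from (F4).

Theorem 2(a) gives $\int e^{\langle w,\mathsf e\rangle}d\mu_y\le e^{C\beta|w|^2/n}$. Applying (F4) and optimizing over $w$ bounds $\bar{\mathsf e}$. Next,
$$\nabla^2F=\frac1n\int\nabla_y^2U\,d\mu_y-\beta n\,\mathrm{Cov}_{\mu_y}(\mathsf e),$$
so $-C\beta^2I\preceq\nabla^2F\preceq2LI$. The lower bound controls $\mathrm{div}_y\,\mathsf e$. The upper bound gives $|\nabla F|^2\le4L(F-\inf F)\le C(1+W-W^*)$, and (b) completes the proof. ∎

**Lemma 3.** Assume (13), $T\ge C$ and $\alpha\in(0,1]$. Start (3) at a time $t'\in[T/4,T/2]$ from a point $x$ whose components $z=\Pi x$ and $y=\bar x$ are perturbed by independent centered Gaussians of covariance $\alpha I$. Then
$$\mathbb EV(X_T)\le C\frac{\log\log T}{\log T}+e^{-T^{c_0}}\Big(V(x)+\log\frac1\alpha\Big).$$

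*Proof.* Mollification preserves the curvature bounds and the bounds on $r_i$, and changes $g_i$, $\nabla g_i$ and the depths by uniformly small amounts. After halving $\eta$, we may therefore assume that all derivatives of $g_i$ of order at least two are bounded. The density $p_t$ is then positive and of Schwartz class, with $\log p_t$ of at most quadratic growth. This justifies the calculations below.

With $\beta=1/\epsilon_t$, the Fokker–Planck equation is
$$\partial_tp=\epsilon\,\mathrm{div}_z\Big(p\nabla_z\log\frac p{\mu_y}\Big)+\kappa\,\mathrm{div}_y\big(p(\nabla F+\mathsf e)+\theta\epsilon\nabla_yp\big).$$
Let $\mathsf s=\nabla_y\log p(z|y)$ and $\bar U(y)=\int U\,d\mu_y$. We have
$$\mathbb E[\mathsf s|y]=0,\qquad\nabla_y\log\mu_y=-\beta n\mathsf e,\qquad\partial_\beta\log\mu_y=\bar U-U.$$
Integration by parts therefore gives
$$\begin{aligned}n\dot h_1={}&-\epsilon\,\mathbb E\Big|\nabla_z\log\frac p{\mu_y}\Big|^2-\kappa\,\mathbb E\big[\theta\epsilon|\mathsf s|^2+\langle\mathsf e,\mathsf s\rangle+\beta n|\mathsf e|^2\big]\\&-\kappa\beta n\,\mathbb E\langle\nabla F,\bar{\mathsf e}\rangle+\kappa\theta n\,\mathbb E\,\mathrm{div}_y\,\mathsf e+\dot\beta\,\mathbb E(U-\bar U).\end{aligned}$$
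The square bracket is nonnegative. For the marginal, with $\mathsf u=\nabla\log(p(y)/\pi)$,
$$\dot h_2=-\kappa\,\mathbb E\big[\theta\epsilon|\mathsf u|^2+\langle\bar{\mathsf e},\mathsf u\rangle\big]+\frac{\dot\beta}{\theta n}\Big(\mathbb E\bar U-\int\bar U\,d\pi\Big).$$
Here $\dot\beta=1/(ct)$. Also $W\le\bar U/n\le W+C$, by Lemma 2(b) applied to $\mu_y$.

Set
$$\rho_1=\frac{D_{\rm ind}+C_*n^{-\gamma}}c+\frac\eta4,\qquad\rho_2=\frac{D_{\rm agg}}{\theta c}+\frac\eta4.$$
By (13), $\rho_1+\rho_2\le\sigma-\eta/2$ and $\sigma+\rho_2\le1-\eta/2$. Use Theorem 2(b) with $\delta\le n^{-\gamma}+\beta^{-\gamma}$, Lemma 2 and Young's inequality. For $t\ge C$, they give
$$\begin{aligned}\dot h_1&\le-t^{-\rho_1}h_1+C\beta^2t^{-\sigma}(1+h_1+h_2),\\ \dot h_2&\le-t^{-\sigma-\rho_2}h_2+C\beta^2t^{-\sigma}h_1+Ct^{-1}(1+h_2).\end{aligned}$$

Put $h=h_2+t^{-\rho_2-\eta/4}h_1$. Since $\beta$ grows only logarithmically, for $t\ge C$ we get
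$$\dot h\le-\tfrac12t^{-\sigma-\rho_2}(h-1),\qquad\dot h_1\le-\tfrac12t^{-\rho_1}(h_1-1-h_2).$$
Both decay rates are at least $\frac12T^{\eta/2-1}$. Use the first inequality from time $t'$, and the second from time $3T/4$, where $h_1\le Th$. This yields
$$h_1(T)+h_2(T)\le3+CTe^{-T^{\eta/2}/8}\big(1+h_1(t')+h_2(t')\big).$$

The Gaussian entropy formula and Lemma 2(a) give
$$h_1(t')+h_2(t')\le C\log(1/\alpha)+C(1+V(x))\log T.$$
Since $V=(U/n-W)+(W-W^*)$, Lemma 2(b) concludes the proof. ∎

We can now prove the main result.

**Theorem 3.** Under Assumptions 1 and 2 and condition (13), there is $C=C(d,m,L,B,c,\theta,\eta)$ such that Algorithm 1 satisfies
$$\mathbb E\min\Big\{1,\frac{G(x^k)-\min G}n\Big\}\le C\,\frac{\log\log k}{\log k}\qquad\text{for all }k\ge(n/\lambda)^C.$$
In particular, $x^k$ converges in probability to the set of social optima. If the social optimum is unique, $x^k$ converges weakly to it.

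*Proof.* Let $T=t_k$, $\alpha=\alpha^k$ and $\varphi=\min\{1,V\}$. Choose $k_0<\dots<k_N=k$ with $t_{k_0}\in[T/4,T/2]$ and $1\le t_{k_{j+1}}-t_{k_j}\le2$. Then $N\le T$, all steps in this range are of order $\alpha$, and Theorem 1 applies throughout it. Define
$$\varphi_j(x)=\mathbb E[\varphi(X_T)\mid X_{t_{k_j}}=x].$$

We claim that each $\varphi_j$ is $C\sqrt{nT}$-Lipschitz for $\|\cdot\|$. For $j=N$ this follows from Lemma 1(a). For $j<N$, let $X$ start from $x$. The process $X_t+(1+t_{k_j}-t)(x'-x)$ starts from $x'$ and meets $X$ after unit time. It solves (3) with an extra drift of Euclidean norm at most $C|x-x'|$. Since $\Sigma_t^2\succeq T^{-1}I$ for $T\ge C$, Girsanov's theorem and Pinsker's inequality prove the claim.

Realize the vectors $\sqrt{\alpha^l}\iota^l$ as increments of $\mathcal B$, and run (3) from $\hat x^{k_j}$ over the $j$th interval. The mean squared perturbations in (2), measured in $\|\cdot\|$, are bounded as follows.

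- Freezing the coefficients contributes $C\alpha+C\alpha^2nT$.
- The martingale differences $\zeta^l$ contribute $C\alpha$.
- The biases $b^l$ contribute $Cn\alpha/\lambda$.

The first and third bounds use Theorem 1. The drift is $2L$-Lipschitz and the interval has length at most $2$, so Gronwall's inequality gives
$$\mathbb E\|\hat x^{k_{j+1}}-X_{t_{k_{j+1}}}\|^2\le Cn\alpha/\lambda.$$
By the Markov property,
$$|\mathbb E\varphi_{j+1}(\hat x^{k_{j+1}})-\mathbb E\varphi_j(\hat x^{k_j})|\le Cn\sqrt{T\alpha/\lambda}.$$

The same bound covers replacing $\hat x^k$ by $x^k$, and perturbing $\hat x^{k_0}$ as in Lemma 3. Sum over $j$, use $\alpha\le CT^{-4}$, and apply Lemma 3 conditionally on $\hat x^{k_0}$. We obtain
$$\mathbb E\varphi(x^k)\le C\frac{\log\log T}{\log T}+CnTe^{-T^{c_0}}+\frac{Cn}{\sqrt{\lambda T}}.$$
For $T\ge(n/\lambda)^4$, the last two terms are at most $CT^{-1/4}$. Since $T$ is of order $k^{1/5}$, the bound follows. The convergence statements follow because $G$ is continuous and coercive. ∎

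## V. Example

In place of a simulation, we prove a separation from classical annealing. Let $d=1$. Take a smooth $\chi:\mathbb R\to[0,6]$ supported in $[2,4]$ with $\chi(3)=6$. Take a smooth $\psi:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\psi(0)=1$. Let
$$g_i(x,y)=\tfrac12x^2-\chi(y)\psi(x-y).$$
An agent is rewarded when the aggregate is near $3$ and its own decision is near the aggregate. Assumption 2 holds uniformly in $n$, so Theorem 3 applies.

Classical annealing, even with the exact social gradient, is the diffusion
$$dX_t=-\nabla G(X_t)\,dt+\sqrt{2\epsilon_t}\,d\mathcal B_t,\qquad X_0=0.$$

**Theorem 4.** For every $\rho>0$ there is $c_\rho>0$ with the following property. For all $n\ge2$, all $t\ge0$, and every deterministic locally integrable schedule $\epsilon_t\ge0$, which may depend on $n$,
$$\mathbb P\big(V(X_t)<1\big)\le\rho+2(t+1)e^{-c_\rho n}.$$

*Proof.* Let $dO=-O\,dt+\sqrt{2\epsilon_t}\,d\mathcal B$ with $O_0=0$. Its coordinates are independent Gaussians of variance $v_t=2\int_0^te^{-2(t-s)}\epsilon_s\,ds$. Since $\partial_iG-x_i$ is bounded, $|X_i-O_i|\le C$ at all times. With $\bar\psi=\frac1n\sum_i\psi(X_i-\bar X)$ and $\Delta=\bar X-\bar O$, we have
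$$\mathbb E\bar\psi_t\le C/\sqrt{v_t},\qquad\dot\Delta=-\Delta+\chi'(\bar X)\bar\psi,\qquad|\Delta|\le C. \tag{14}$$

The profile $x_i\equiv3$ shows that $\min G\le-3n/2$. So $V<1$ requires both $\bar X>2$ and $\bar\psi>1/12$. Fix $t$ and a large $M$. If $v_t\ge M$, then (14) gives $\mathbb P(\bar\psi_t>1/12)\le C/\sqrt M$.

Suppose $v_t<M$. If $v$ has not reached $M^2$ before time $t$, put $t_2=0$. Otherwise let $t_1<t$ be the last time at which $v=M^2$, and put $t_2=t_1+\frac12\log M$. Since $v_s\ge M^2e^{-2(s-t_1)}\ge M$ on $[t_1,t_2]$, we have $t_2<t$. In both cases $v\le M^2$ on $[t_2,t]$, and (14) gives $\mathbb E|\Delta_{t_2}|\le C/\sqrt M$.

On each subinterval of $[t_2,t]$ of length at most one, with left endpoint $s_0$, the process $e^{s-s_0}\bar O_s$ is a Gaussian martingale of variance at most $e^2M^2/n$. Hence
$$\mathbb P\Big(\sup_{[t_2,t]}|\bar O|\ge1\Big)\le2(t+1)e^{-n/(2e^2M^2)}.$$
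Suppose this event fails and $|\Delta_{t_2}|<1$. Then $|\Delta|$ is nonincreasing as long as $|\bar X|<2$, so $|\bar X|$ cannot reach $2$ on $[t_2,t]$. Choosing $M$ with $C/\sqrt M\le\rho$ completes the proof. ∎

The obstruction is that a temperature high enough to move the aggregate also scatters the agents and hides the reward. Algorithm 1 avoids this by heating only the aggregate.

## VI. Conclusion

A distributed annealing recursion reaches the exact social optimum of non-convex aggregative games, with a cooling constant and a rate independent of the number of agents. The agents face only the barriers of a single agent, and the aggregate faces only those of the reduced cost $W$. With a single temperature, exponential time can be unavoidable. We have not determined whether the factor $2$ in Remark 3 is necessary, and we have not optimized the dependence on $d$.

## Appendix: Classical Tools

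We use the following facts. For (F1)–(F4), see [22].

- **(F1)** If $q$ is $m$-strongly convex and $\mu\propto e^{-\beta q}$, then $\mathrm{LS}(\mu)\le2/(\beta m)$.
- **(F2)** If $\mu'\propto e^{\phi}\mu$, then $\mathrm{LS}(\mu')\le e^{\sup\phi-\inf\phi}\,\mathrm{LS}(\mu)$.
- **(F3)** A product of measures with $\mathrm{LS}\le K$ satisfies $\mathrm{Var}f\le\frac K2\mathcal E(f)$. Every probability measure satisfies Rothaus' inequality $\mathrm{Ent}(f^2)\le\mathrm{Ent}((f-\mathbb Ef)^2)+2\mathrm{Var}f$.
- **(F4)** $\int\phi\,dp\le H(p|\mu)+\log\int e^\phi d\mu$.
- **(F5)** If orthogonal projections satisfy $\sum_ic_iQ_i=I$ with $c_i>0$, then $\mathsf h(X)\le\sum_ic_i\mathsf h(Q_iX)$ whenever these entropies are finite. This is the entropy form of the geometric Brascamp–Lieb inequality [23].
- **(F6)** Vectors of norm at most one in $\mathbb R^N$ with sum zero can be ordered so that all partial sums have norm at most $N$ [24].

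The next two lemmas are uniform versions of known arguments, from [25] and [8] respectively.

**Lemma 4.** Suppose $\mathrm{Ent}_\mu(f^2)\le A\mathcal E_\mu(f)+D\int f^2d\mu$ for all $f$. Suppose also that $\mathrm{Var}_\mu f\le A\mathcal E_\mu(f)+e^{-D-4}$ for all Lipschitz $f$ with values in $[0,1]$. Then $\mathrm{LS}(\mu)\le6(D+2)A$.

*Proof.* Let $g\ge0$ be Lipschitz, vanish on a set of measure at least $1/2$, and satisfy $\int g^2d\mu=1$. Put $M^2=e^{D+1}$, $g_1=\min\{g,M\}$ and $g_2=g-g_1$. Then
$$\int g_1^2d\mu\le2\,\mathrm{Var}\,g_1\le2A\mathcal E(g_1)+2e^{-3}.$$
Since $\mu(g_2>0)\le M^{-2}$, Jensen's inequality gives $\mathrm{Ent}(g_2^2)\ge(D+1)\int g_2^2d\mu$. Hence $\int g_2^2d\mu\le A\mathcal E(g_2)$. Together these give $1\le4A\mathcal E(g)+4e^{-3}$, so $1\le5A\mathcal E(g)$.

Apply this to the positive and negative parts of $f$ minus its median. We get $\mathrm{Var}f\le5A\mathcal E(f)$, and Rothaus' inequality concludes the proof. ∎

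**Lemma 5.** Let $u=q+r$ be regular, let $R$ have Hessian norm at most $\rho\le m/2$, and let $\nu\propto e^{-\beta(u+R)}$ with $\beta\ge1$. Then, for some $p\in\mathbb R^d$,
$$\mathrm{LS}(\nu)\le C\beta^C\exp\big(\beta(\mathcal D(u+\langle p,\cdot\rangle)+C\rho)\big).$$
If $R=0$, one may take $p=0$.

*Proof.* Translate so that $q+R$ is minimal at $0$. Put $p=\nabla R(0)$ and move the affine part of $R$ into $q$, so that $|R(x)|\le\rho|x|^2/2$. Let $\nu_0\propto e^{-\beta(q+R)}$. The function $\log(\nu/\nu_0)$ and its gradient are bounded by $C\beta$. Applying (F1) for $\nu_0$ to $f\sqrt{\nu/\nu_0}$ gives the first hypothesis of Lemma 4, with $A=C$ and $D=C\beta$.

Choose a ball of constant radius whose complement has $\nu$-measure at most $e^{-D-4}$. Tile $\mathbb R^d$ by cubes of side $1/\beta$. Take two cubes $Q,Q'$ meeting the ball, and points $a\in Q$, $b\in Q'$. Some path from $a$ to $b$ satisfies
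$$u\le u(a)+u(b)-\min u+\mathcal D(u)+1/\beta.$$
This path lies in a ball of radius $C$, where $|R|\le C\rho$ and $u+R$ is $C$-Lipschitz. So $Q$ and $Q'$ are joined by a chain of at most $C\beta^d$ distinct, consecutively face-adjacent cubes touching the path. On this chain,
$$\nu(a)\nu(b)\le C\beta^de^{\beta(\mathcal D(u)+C\rho)}\nu(x).$$
The Lebesgue Poincaré inequality on consecutive pairs of cubes and Cauchy–Schwarz now give
$$\iint_{Q\times Q'}(f(x)-f(x'))^2d\nu\,d\nu\le C\beta^Ce^{\beta(\mathcal D(u)+C\rho)}\mathcal E_\nu(f).$$
Summing over the at most $C\beta^{2d}$ pairs gives the second hypothesis of Lemma 4. ∎
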